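# How Random Must Inspections Be? Two-Sided Lundberg Bounds for Drawdown Control via Reinsurance

Claude

*Autonomous unpublished manuscript*

**Abstract.** An insurer with Brownian surplus buys proportional reinsurance and minimises the discounted fraction of inspections at which its drawdown exceeds $d$. The inspections form a renewal process, and the retention is fixed between them. We assume a degenerate or log-concave interarrival law, bounded discounting per period and per unit of time, and zero initial drawdown. If the reinsurer's loading is less than twice the insurer's, we determine the correction to the Lundberg bound $e^{-\gamma d}$ up to an error of explicit order. It is expressed through the mean $m$ and the standard deviation $s$ of the law. Periodic inspection with a period of order $\sqrt d$ lets the insurer report a fraction $\exp\{-\gamma d-\Theta(\sqrt d)\}$, although the true fraction of time in critical drawdown is at least of order $e^{-\gamma d}$ under every strategy. In the large portfolio limit $m\to\infty$, the Lundberg bound has the right order for all $d$ if and only if $s$ is at least of order $\sqrt{m\log m}$. If the reinsurer's loading is more than twice the insurer's and the discount rate is small, the bound has the right order for all these laws.

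Classification: MSC: Primary 91B05; secondary 93E20, 60F10, 60K05, 91G05.

## 1 Introduction

### 1.1 Problem Formulation

A supervisor sees the drawdown of an insurer, the gap between the surplus and its running maximum, only on inspection days. One would like the inspection record to give a fair picture of the time spent in a large drawdown. Brinker and Schmidli [4] minimised this time under continuously adjustable proportional reinsurance; see [11] for a recent portfolio version. Dudziak and Schmidli [7] replaced it by the number of critical drawdowns seen at the epochs of a renewal process. They characterised the value function by its Bellman equation and proved that an optimal strategy exists. In their numerical examples, long deterministic periods lead to quite different strategies than Poissonian inspections, which they attribute to the insurer's knowledge of the next date. We determine what this knowledge is worth, and how much randomness makes it worthless.

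We use the model of [7]. Let $0<\eta<\theta$ be the safety loadings of insurer and reinsurer, and put $\kappa=\theta-\eta$. The surplus and its drawdown are

$$X(t)=\int_0^t(\theta B_v-\kappa)\,dv+\int_0^t\sigma B_v\,dW_v,\qquad \Delta(t)=\sup_{v\le t}X(v)-X(t),$$

where $W$ is a standard Brownian motion. The inspection times $0=T_0<T_1<\cdots$ form a renewal process independent of $W$, and $\{\mathcal F_t\}$ is the filtration generated by both processes. On $[T_k,T_{k+1})$ the retention $B_t\in[0,1]$ is constant and $\mathcal F_{T_k}$-measurable. For $r>0$ let $\ell=\mathbb E[e^{-rT_1}]$ and

$$\Pi=(1-\ell)\inf_B\mathbb E\Big[\sum_{k\ge0}e^{-rT_k}\mathbf 1_{\{\Delta(T_k)>d\}}\Big].$$

This is the value function of [7] at zero, normalised to be the *reported* fraction of critical drawdowns. The smallest *true* fraction is

$$\Pi^{c}=\inf_B\,r\,\mathbb E\int_0^\infty e^{-rt}\mathbf 1_{\{\Delta(t)>d\}}\,dt,$$

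where we allow all progressively measurable $B$ with values in $[0,1]$.

We take $\sigma^2/\theta^2$ as the unit of time, so that $\sigma=\theta$. Let $m$ and $s$ be the mean and the standard deviation of $T_1$. Our standing assumption is:

**(A)** $T_1$ is constant or has a log-concave density, and $r\le\min\{1,1/m\}$.

This covers both scenarios of [7] and the Erlang laws between them, which are common in risk models with random observation [1]. When the portfolio grows, $\eta$, $\theta$ and $\sigma^2$ grow in proportion. For a fixed calendar, $m$ then grows linearly while $rm$ stays constant. Large $m$ therefore describes a large portfolio.

For $b\in(0,1]$ let $\gamma(b)$ be the positive root of $\frac12\sigma^2b^2\gamma^2-(\theta b-\kappa)\gamma=r$, and let $\gamma=\max_b\gamma(b)$. If $\theta<2\eta$, then

$$\gamma=\nu/\kappa,\qquad\text{where }\nu=\tfrac12+r,$$

and the maximum is attained at $b_0=\kappa/(\nu\theta)<1$. For $r=0$ this is the ruin-minimising retention of [10]. We define $G$ by

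$$\Pi=e^{-\gamma d-G}.$$

The letters $c,C$ denote positive constants that depend on $\theta/\eta$ only and may change from line to line. The same holds for the constants implied by $O(\cdot)$ and $\asymp$.

### 1.2 Main Results

For $\theta<2\eta$ we have $\Pi^c\asymp e^{-\gamma d}$, see Corollary 2.4. Up to constants, $e^{G}$ is thus the factor by which the insurer can appear safer than any strategy can make it. Put

$$\chi=\max\{1,\nu s\},\qquad a=\frac m{\chi^2},\qquad n=\Big\lfloor\frac d{\kappa m}\Big\rfloor,\qquad N=\min\{n,\lfloor m\rfloor\},$$

$$\Psi_k=\frac12\sum_{j=1}^k\log\Big(1+\frac aj\Big),\qquad \Lambda_k=1+\min\{k,a\}+\log(1+a).$$

**Theorem 1.1.** *Let $\eta<\theta<2\eta$ and assume (A). For every $d>0$ we have $G\ge0$ and*

$$|G-\Psi_N|\le C\Lambda_N.\tag{1.1}$$

*If $d\ge4\kappa m$, then moreover $1+G\asymp1+\Psi_N$.*

Comparing the sum with an integral gives

$$\Psi_N=\begin{cases}\frac N2\log\frac aN+O(N),&1\le N\le a,\\[2pt] \frac a2\log\frac N{1+a}+O(1+a),&N\ge\max\{1,a/2\}.\end{cases}\tag{1.2}$$

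Hence (1.1) also identifies the leading constant whenever $N$ and $\Psi_N$ are large and $N/a$ is either small or large. The effect disappears for expensive reinsurance.

**Theorem 1.2.** *Let $\theta>2\eta$. Assume (A) and $r\le(\theta-2\eta)/(4\theta)$. Then $0\le G\le C$ for every $d>0$.*

We do not treat the borderline case $\theta=2\eta$. Section 6 draws two main conclusions from Theorem 1.1. Under periodic inspection, $G$ can be of order $\sqrt d$. For large $m$, a standard deviation at least of order $\sqrt{m\log m}$ is necessary and sufficient to keep $G$ bounded in $d$.

The following heuristic explains the formula. For $\theta<2\eta$, a large drawdown typically arises during a long stretch in which $\theta t+\sigma W_t$ stays flat. The drawdown then grows at speed $\kappa$, whatever the retention. The insurer can therefore foresee the position at the $k$-th next inspection, up to an error of order $\chi\sqrt k$. Only paths that cross $d$ just before an inspection matter, because other paths need more bad luck in order to be seen. A small change of retention steers away from these paths and gains the factor $(1+m/(k\chi^2))^{-1/2}$. This is the usual determinant of exponential-quadratic control [8].

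That Poissonian inspections cannot be deceived is the PASTA principle [13]. That a known date can be exploited by varying the exposure is familiar from problems with a single deadline [5, 6]. Periodic and random inspections have also been compared in principal–agent models [2, 12], where the issue is hidden effort. We are not aware of earlier estimates of $\Pi$ that quantify the dependence on the inspection law.

Section 2 collects basic estimates. We construct a good strategy in Section 3, and show in Section 4 that no strategy does substantially better. Theorem 1.2 is proved in Section 5, and particular laws are discussed in Section 6. One longer computation is deferred to the appendix.

## 2 First Results

In Sections 2–4 we assume $\theta<2\eta$. Put $Y=\gamma\Delta$, $D=\gamma d$, $u=B/b_0$ and $S_t=t+W_t$. Then $Y$ is the reflection at zero of the *free process* $\nu t-\int_0^tu\,dS$. The control takes values in $[0,\bar u]$, where $\bar u=1/b_0$ and $1+c\le\bar u\le C$. Note that $\nu\in[\frac12,\frac32]$.

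**Notation 2.1.** For one period with control $u$ we write

$$\tau=T_1,\quad \xi=S_\tau,\quad h=\nu m,\quad\zeta=\nu(\tau-m),\quad\delta=\zeta-u\xi.$$

The free process moves by $h+\delta$, and $n=\lfloor D/h\rfloor$. Let $Y^0$ be the value of $Y_\tau$ for a start at zero. For a start at $y$ we have $Y_\tau=\max\{y+h+\delta,Y^0\}\le y+Y^0$. Finally, $A=1+a$ and $\Sigma^2=m+\chi^2=A\chi^2$.

Define $Q$ by $d\mathbb P=e^{S_t-t/2}dQ$ on $\mathcal F_t$. Under $Q$, the process $S$ is a standard Brownian motion independent of the inspection times, whose law is unchanged. Thus $\xi=\sqrt\tau Z$ with $Z$ standard normal and independent of $\tau$. For $\mathcal F_\tau$-measurable $f\ge0$,

$$\mathbb E[e^{-r\tau}e^{h+\delta}f]=\mathbb E_Q[e^{(1-u)\xi}f].\tag{2.1}$$

We need some standard facts. There is an absolute constant $c_0\in(0,\frac18]$ such that every log-concave density $f$ with mean 0 and variance 1 satisfies

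$$c_0\mathbf 1_{\{|x|\le c_0\}}\le f(x)\le c_0^{-1}e^{-c_0|x|}.\tag{2.2}$$

See [9, Section 5] for the lower bound and for $f\le1$; the exponential decay then follows from log-concavity. A log-concave law on $(0,\infty)$ has increasing failure rate [3]. Hence $s\le m$, and at any stopping time the waiting time to the next inspection is conditionally stochastically smaller than $T_1$. In particular, the following $t$ time units contain on average at least $t/m-1$ inspections. From (2.2) and $rm\le1$ we also get $\mathbb E[e^{c_0|\zeta|/(2\chi)}]\le C$ and $1-\ell\ge crm$.

For a constant control let $H_y$ be the time at which the free process first reaches $y$. By time reversal, $\mathbb P[Y_t\ge y]=\mathbb P[H_y\le t]$ if $Y_0=0$.

**Lemma 2.2.** *Let $u\equiv1$ and $Y_0=0$. For every increasing $f\ge0$,*

$$(1-\ell)\sum_{k\ge0}\mathbb E[e^{-rT_k}f(Y_{T_k})]\le\int_0^\infty e^{-y}f(y)\,dy.$$

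*In particular, $G\ge0$.*

*Proof.* It suffices to take $f=\mathbf 1_{[y,\infty)}$. The left-hand side is then $(1-\ell)\mathbb E\sum_ke^{-rT_k}\mathbf 1_{\{T_k\ge H_y\}}\le\mathbb E[e^{-rH_y}]$. This equals $e^{-y}$, because $e^{\nu t-S_t-rt}$ is a martingale. ∎

In the next lemma, costs may be either critical inspections or time spent above $D$.

**Lemma 2.3.** *Fix a progressively measurable control and $L>0$. Suppose that for every stopping time $H$ with $Y_H\ge L$ there is a stopping time $H'\ge H$ with $\mathbb E[H'-H\mid\mathcal F_H]\le t_1$, such that the costs in $(H,H']$, discounted to time $H$, have conditional mean at least $P$. Then the expected total discounted costs are at least $P/(r(11e^L+t_1))$.*

*Proof.* Let $g(y)=e^y-y/4$. Then $g\ge1$ on $[0,\infty)$, $g'(0)>0$, and

$$\tfrac12u^2g''+(\nu-u)g'-rg\ge\tfrac12(1-u)^2+\tfrac14(u-\nu)\ge\tfrac3{32}-\tfrac r4.$$

Start below $L$ and let $\varrho$ be the expected discount factor until $L$ is reached. Itô's formula gives

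$$e^L\varrho\ge1+\Big(\frac3{32r}-\frac14\Big)(1-\varrho)\ge\frac{3(1-\varrho)}{32r}.$$

So $\varrho\ge\varrho_0:=(1+11re^L)^{-1}$, conditionally on any past. We now alternate between waiting for $[L,\infty)$ and running through an interval $(H,H']$. By Jensen's inequality the costs are at least $\varrho_0P\sum_{j\ge0}(\varrho_0e^{-rt_1})^j$, which gives the assertion. ∎

**Corollary 2.4.** *We have $ce^{-D}\le\Pi^c\le e^{-D}$. For every $m_0\ge1$, Theorem 1.1 holds for $m\le m_0$, with constants depending also on $m_0$.*

*Proof.* The control $u\equiv1$ gives $\Pi^c\le\mathbb E[e^{-rH_D}]=e^{-D}$. Let $t_0=2m_0$ and $L=D+K$. If the constant $K$ is large, Doob's inequality shows that $Y$ stays above $D$ on $[H,H+t_0]$ with probability at least $\frac12$, given $\mathcal F_H$ and all inspection times. Lemma 2.3 with $H'=H+t_0$ yields $\Pi^c\ge ce^{-D}$.

On average, $(H,H']$ contains at least $1/m$ inspections. So the lemma also yields $\Pi\ge c(1-\ell)e^{-D}/(rm)\ge ce^{-D}$. Thus $G$ is bounded, and so is $\Psi_N$, because $a,N\le m_0$. ∎

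In Sections 3 and 4 we may therefore assume $m\ge m_0$, where the constant $m_0$ is chosen last.

## 3 Construction of a Strategy

In this section we assume $\chi\le m^{2/3}$. Then $e^{-cm/\chi}$ is smaller than any power of $1/m$.

### 3.1 From Profiles to a Strategy

Let $\Xi=|\zeta|+2|\xi|$ and $\mathcal E=\{\Xi\le h/12\}$. On $\mathcal E$ we have $|\tau-m|\le m/12$. Put $\beta=c_0/(100\chi)$. Conditioning on $\tau$ and using $\tau\le m+2|\zeta|$ gives $\mathbb E_Q[e^{\beta\Xi}]\le Ce^{2\beta^2m}$. Hence

$$\mathbb E_Q[e^{\beta\Xi/2};\mathcal E^c]\le Ce^{2\beta^2m-\beta h/24}\le Ce^{-\beta m/100}.\tag{3.1}$$

For $p>0$, the process $\exp\{(1+p)(\nu t-uS_t)-(r+\lambda)t\}$ is a $\mathbb P$-martingale if $\lambda=p\nu+\frac12(1-(1+p)u)^2$. If $|u-1|\le p\le\beta$, then $0<\lambda\le1.1p\nu$. In this case Doob's inequality gives

$$\mathbb E[e^{-r\tau};Y^0\ge y]\le e^{-(1+p)y}\,\mathbb E[e^{\lambda\tau}]\le Ce^{-y-p(y-1.1h)}.\tag{3.2}$$

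Let $\phi$ be a function with small derivative and let $x\in\mathbb R$. We put $p=\phi'(x)$, choose the control $u=1/(1+p)$, and write $R=\phi(x+\delta)-\phi(x)-p\delta$. For this control, $(1-u)\xi+p\delta=p\zeta$. We define

$$\mathcal K\phi(x)=\mathbb E_Q[e^{(1-u)\xi+\phi(x+\delta)-\phi(x)};\mathcal E]=\mathbb E_Q[e^{p\zeta+R};\mathcal E].$$

Below, the profile $\phi_k$ describes the risk near the level $D-kh$, which is $k$ periods away from the critical area.

**Proposition 3.1.** *There are constants $\epsilon>0$ and $C_0$ with the following property. Let $3\le J\le n-1$, and let $\phi_1,\dots,\phi_J$ be even concave $C^2$ functions with $\phi_1(0)=0$ and $|\phi_k'|\le q_k\le\epsilon/\chi$. Assume $q_1h\ge2$ and $\frac12\le q_{k+1}/q_k\le2$. For $1\le k<J$, suppose that $\iota_k=\phi_{k+1}-\phi_k$ satisfies*

*(a) $\iota_k(x)\ge\log\mathcal K\phi_k(x)+m^{-3}$ for $|x|\le h/6$,*

*(b) $C_0(\chi^2q_k^2+\Sigma^2q_k/h)+m^{-3}\le\iota_k(x)\le q_kh$ for $h/6\le|x|\le h$.*

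*Then*

$$e^{-G}\le\frac C\Sigma\sum_{k=J-2}^J\int_{\mathbb R}e^{\phi_k(x)}dx.$$

*The constants can be chosen so that the left-hand side of (b) is at most 1.*

*Proof. Step 1: gluing the profiles.* For $k\le0$ put $\phi_k=\phi_1+2(k-1)$ and $q_k=q_1$. For $k>J$ put $\phi_k=\phi_J$ and $q_k=q_J$. Fix a smooth $\vartheta:\mathbb R\to[0,1]$ that equals 1 on $[-\frac13,\frac13]$, vanishes outside $(-\frac23,\frac23)$ and satisfies $\sum_k\vartheta(\cdot+k)=1$. With $x_k=y-D+kh$, let

$$\phi(y)=\sum_{k\in\mathbb Z}\vartheta(x_k/h)\,\phi_k(x_k).$$

Where two terms overlap, $|\phi_{k+1}(x_{k+1})-\phi_k(x_k)|\le2q_kh$ by (b). Since the profiles are concave, there is an absolute constant $C_1$ with

$$|\phi'(y)|\le C_1q_k,\qquad\phi''(y)\le C_1q_k/h\qquad\text{if }|x_k|\le h.\tag{3.3}$$

In particular, $|\phi'|\le q:=C_1\epsilon/\chi$ everywhere. We take $\epsilon$ so small that $q\le\beta/300$ and $1/(1-q)\le\bar u$. Note that

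$$\phi(y)-\phi(y+h)=\sum_k\vartheta(x_{k+1}/h)\,\iota_k(x_{k+1}).\tag{3.4}$$

Put $y_1=D-Jh\ge h$. Our strategy uses $u=1$ if $y\le y_1$, and $u=1/(1+\phi'(y+h))$ if $y>y_1$.

*Step 2: one period on $\mathcal E$.* Let $y>y_1$, put $p=\phi'(y+h)$, and choose $k$ with $|x_{k+1}|\le h/2$. On $\mathcal E$, (3.3) gives

$$R\le\bar R:=C_1q_k\Xi^2/h\le Cq_k(|\zeta|+Z^2).$$

We have $e^{p\zeta+R}\le e^{p\zeta}+\bar Re^{p\zeta+\bar R}$, $\mathbb E_Q[e^{p\zeta}]\le1+Cp^2\chi^2$ and $\mathbb E_Q[\Xi^4]\le C\Sigma^4$. For small $\epsilon$, the Cauchy–Schwarz inequality therefore gives an absolute constant $C_0$ with

$$\log\mathcal K\phi(y+h)\le\tfrac14C_0(\chi^2q_k^2+\Sigma^2q_k/h).\tag{3.5}$$

We decrease $\epsilon$ until $C_0(\epsilon^2+4\epsilon)\le\frac12$. Since $\Sigma^2\le4\chi h$, the left-hand side of (b) is then at most 1. So (b) also holds for $k\le0$, and $\mathcal K\phi(y+h)\le2$.

Only indices below $J$ occur in (3.4). We claim that

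$$e^{\phi(y+h)-\phi(y)}\mathcal K\phi(y+h)\le\begin{cases}\exp\{-m^{-3}\}&\text{always},\\ 1/3&\text{if }|x_1|\le h/6.\end{cases}\tag{3.6}$$

If $|x_{k+1}|>h/6$, this follows from (3.4), (3.5) and (b). If $|x_{k+1}|\le h/6$ and $k\ge1$, then $\mathcal K\phi(y+h)=\mathcal K\phi_k(x_{k+1})$, and (a) applies. If $|x_{k+1}|\le h/6$ and $k\le0$, the left-hand side is at most $2e^{-2}$.

*Step 3: a supersolution above $y_1$.* For a large constant $C_2$ let

$$U(y)=C_2\Sigma^{-1}e^{y-D+\phi(y)},\qquad f=U+\mathbf 1_{(D,\infty)}.$$

Both functions are increasing. Since $\phi(D)=-2$, we have $f\le C\Sigma U$. We show that

$$\mathbb E_y[e^{-r\tau}f(Y_\tau)]\le U(y),\qquad y>y_1.\tag{3.7}$$

With $y'=y+h+\delta$ we have $f(Y_\tau)\le f(Y^0)+f(y')$. By (3.2) with $2q$ in place of $p$, and because $U(0)\le e^{-h/2}U(y)$,

$$\mathbb E[e^{-r\tau}f(Y^0)]\le C\Sigma q^{-1}e^{3qh-h/2}U(y)\le m^{-4}U(y).$$

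By (2.1) and (3.1),

$$\mathbb E[e^{-r\tau}f(y');\mathcal E^c]\le C\Sigma e^{qh}\,\mathbb E_Q[e^{2q\Xi};\mathcal E^c]\,U(y)\le m^{-4}U(y).$$

Again by (2.1), $\mathbb E[e^{-r\tau}U(y');\mathcal E]/U(y)$ is the left-hand side of (3.6).

It remains to estimate $\mathbb E[e^{-r\tau};\,y'>D,\,\mathcal E]$, where $y'-D=x_1+\delta$. This term vanishes if $x_1<-h/6$. If $x_1>h/6$, then $1\le C\Sigma e^{-h/24}U(y')$ on $\mathcal E$, and the term is at most $m^{-4}U(y)$.

If $|x_1|\le h/6$, then $p=\phi_1'(x_1)$, and by (2.1) the term equals

$$e^{y-D+px_1}\,\mathbb E_Q[e^{p\zeta-(1+p)(x_1+\delta)};\,x_1+\delta>0,\,\mathcal E].$$

The measure $\mathbb E_Q[e^{p\zeta};\delta\in\cdot\,,\mathcal E]$ has a density bounded by $C/\Sigma$. For $\chi^2\le m$ this follows by conditioning on $\tau$. For $\chi^2>m$ we condition on $Z$ and use (2.2): for every value of $Z$ compatible with $\mathcal E$, we have $\partial\delta/\partial\tau\ge\nu/2$ on $\{\tau\ge11m/12\}$. By concavity, $px_1\le\phi_1(x_1)=\phi(y)$. So the term is at most $U(y)/2$ if $C_2$ is large. Adding the estimates proves (3.7).

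*Step 4: the region below $y_1$.* Write $\mathcal Pg(y)=\mathbb E_y[e^{-r\tau}g(Y_\tau)]$ for the control $u=1$. This operator preserves monotonicity. Let $f_1=f\mathbf 1_{(y_1,\infty)}$ and

$$V=\sum_{j\ge0}\mathcal P^j\big[(\mathcal Pf_1)(\cdot\wedge y_1)\big],\qquad\bar U=V(\cdot\wedge y_1)+U\mathbf 1_{(y_1,\infty)}.$$

The function $V$ is bounded and increasing. Under our strategy,

$$\mathbb E_y\big[e^{-r\tau}(\bar U+\mathbf 1_{(D,\infty)})(Y_\tau)\big]\le\bar U(y).$$

Indeed, the left-hand side is at most $\mathcal PV(y)+\mathcal Pf_1(y)=V(y)$ for $y\le y_1$. For $y>y_1$ it is at most $V(y_1)+U(y)$, by (3.7). Iteration gives $\Pi\le(1-\ell)V(0)$.

Let $y_2=y_1+2h<D$. Then $f_1\le f_2+f_3$, where $f_2=U(\cdot\wedge y_2)\mathbf 1_{(y_1,\infty)}$ and $f_3=f\mathbf 1_{(y_2,\infty)}$. Since $\sum_j\mathcal P^{j+1}f_2\le\sum_j\mathcal P^jf_2$, Lemma 2.2 yields

$$\Pi\le\int_0^\infty e^{-y}\big[f_2(y)+(\mathcal Pf_3)(y\wedge y_1)\big]dy.$$

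For $y\le y_1$, we use $Y_\tau\le y+Y^0$ and (3.2) with $p=\beta$ to obtain

$$\mathcal Pf_3(y)\le C\Sigma\beta^{-1}U(y_2)\,e^{y-y_2}e^{-\beta(y_1-y)-0.9\beta h}.$$

So $f_3$ contributes at most $e^{-y_2}U(y_2)$. As $|\phi'|\le1$, it follows that $\Pi\le C\int_{y_1}^{y_2}e^{-y}U(y)\,dy$. On $[y_1,y_2]$ we have $e^{\phi(y)}\le\sum_{k=J-2}^Je^{\phi_k(x_k)}$, which finishes the proof. ∎

### 3.2 Two Families of Profiles

The first family is suited to the last $a$ periods before the critical area is reached. There the gain per period is large.

**Lemma 3.2.** *If $1\le k\le\min\{n-3,a-2\}$, then $G\ge\Psi_k-Ck$.*

*Proof.* Let $J=k+2$, $q_j=q_*:=\epsilon/\chi$ and $g(z)=|z|-\log(1+|z|)$. Then $g''(z)=(1+|z|)^{-2}$ and $\int e^{-jg}\le C/\sqrt j$. Put

$$\phi_j(x)=-\alpha_j-j\,g(q_*x/j),\qquad\alpha_1=0,\qquad\alpha_{j+1}-\alpha_j=\tfrac12\log(a/j)-C_3.$$

Write $z=q_*|x|/j$. We differentiate with respect to $j$ and use $zg'(z)-g(z)=\log(1+z)-z/(1+z)$. This gives

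$$\log(1+z)-2\le\iota_j(x)+\alpha_{j+1}-\alpha_j\le\log(1+z).\tag{3.8}$$

Next, $\phi_j''(x+t)\le-j^{-1}q_*^2(1+z+q_*|t|/j)^{-2}$. Integrating twice gives

$$R\le-j\,g\Big(\frac{q_*\delta}{j(1+z)}\Big).$$

For given $\tau\ge m/2$, the density of $\delta$ is at most $C/\sqrt m$. Hence $\mathcal K\phi_j(x)\le C(1+z)\sqrt{j/a}$, and (a) follows from (3.8) if $C_3$ is large.

For $|x|\ge h/6$ we have $z\ge\epsilon a/(12j)$. As $j\le a$, (3.8) gives $\iota_j(x)\ge1$ for large $C_3$. For $|x|\le h$ it gives $\iota_j(x)\le\log(1+q_*h)+C_3\le q_*h$, because $q_*h\ge\epsilon m^{1/3}/2$ is large. So (b) holds.

Finally, $\Sigma^{-1}\int e^{\phi_j}\le Ce^{-\alpha_j}\sqrt{j/a}\le e^{-\Psi_j+Cj}$ for $j\le a$. Proposition 3.1 gives the assertion. ∎

The second family collects many small gains with the exact constant.

**Lemma 3.3.** *If $\nu s\ge1$ and $N\ge1$, then $G\ge\frac a2\log(N/A)-CA$.*

*Proof.* Let $N^*=h^2/\Sigma^2=\nu^2ma/A$. We choose first a large constant $C_4$ and then a large constant $K$. For $KA\le t\le N^*/K$ define

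$$M=\min\{t/A,\,N^*/t\}^{1/5},\qquad w=\frac x{\Sigma\sqrt{Mt}},\qquad\varrho=\sqrt{1+w^2},$$

$$\Phi(t,x)=-A\big[\alpha(t)+M(\varrho-1)\big],\qquad\alpha(t)=\int_{KA}^t\Big(1-\frac{C_4}{M(v)}\Big)\frac{dv}{2v}.$$

Note that $M\ge K^{1/5}$, $A/t\le M^{-5}$ and $|tM'|\le M/5$. Put $t_k=KA+k-1$, $\phi_k=\Phi(t_k,\cdot)$ and $q_k=\chi^{-1}\sqrt{AM(t_k)/t_k}$. At $t=t_k$ we have

$$\chi|\Phi_x|\le\chi q_k\le M^{-2},\qquad\Sigma^2\Phi_{xx}=-\frac A{t\varrho^{3}},\qquad\Sigma^3|\Phi_{xxx}|\le\frac{3A}{tM^{3}}.$$

In particular, the conditions on the $q_k$ in Proposition 3.1 hold.

Since $R\le0$, we have $e^R\le1+R+R^2/2$. Moreover, $\mathbb E_Q[\zeta^2]=\chi^2$ and $\mathbb E_Q[\delta^2]=\chi^2+u^2m=\Sigma^2(1+O(|p|))$. Taylor's formula therefore gives $\mathcal K\phi_k(x)\le1+\mathcal H(t_k,x)$ up to an error, where

$$\mathcal H=\tfrac12\chi^2\Phi_x^2+\tfrac12\Sigma^2\Phi_{xx}=\frac A{2t}\Big(\frac{Mw^2}{\varrho^2}-\frac1{\varrho^3}\Big).$$

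The error is at most

$$C\Big[(\chi q_k)^3+\frac A{tM^3}+\chi q_k\frac At+\frac{A^2}{t^2}\Big]\le\frac{CA}{tM}.$$

We also have $|\partial_t\mathcal H|\le CAM/t^2\le CA/(tM)$. These constants do not depend on $C_4$ or $K$.

Let $\omega=(\varrho-1)^2/\varrho$. Then $1-\varrho^{-3}\le3\sqrt\omega$ and $w^2(\varrho-1)/\varrho^2\ge\omega$. Direct differentiation gives

$$\frac{2t}A(\Phi_t-\mathcal H)=\frac{C_4}M-(1-\varrho^{-3})+\frac{Mw^2(\varrho-1)}{\varrho^2}-tM'\omega\ \ge\ \frac{C_4-8}M+\frac{M\omega}2.\tag{3.9}$$

We integrate over $[t_k,t_k+1]$. As $A/(tM)\ge m^{-3}$, condition (a) follows for large $C_4$.

Now let $h/6\le|x|\le h$. Then $|w|\ge M^2/6$. For large $K$ this implies $\mathcal H\ge0$ and $\omega\ge M^2/12$. From (3.9) we obtain

$$\frac{AM^3}{48t}\le\Phi_t\le\frac{CAM|w|}t\le\frac{Cq_kh}t\qquad\text{on }[t_k,t_k+1].$$

At $t=t_k$ we have $\chi^2q_k^2+\Sigma^2q_k/h\le2AM/t$. So (b) holds for large $K$.

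Because $\int dt/(tM)\le10$, we have $\alpha(t)\ge\frac12\log(t/A)-C$. Consequently,

$$\frac1\Sigma\int e^{\phi_k}\le Ce^{-A\alpha(t_k)}\sqrt{t_k/A}\le e^{CA}(t_k/A)^{-a/2}.$$

Put $t^*=\min\{n,N^*\}$, and let $J$ be the largest integer with $J\le n-1$ and $t_J\le N^*/K$. If $J\ge3$, then $t_{J-2}\ge ct^*$, and Proposition 3.1 gives $G\ge\frac a2\log(t^*/A)-CA$. Otherwise $t^*\le CA$, and this inequality follows from $G\ge0$. It remains to note that $t^*\ge Na/(4A)$ and $a\log(A/a)\le1$. ∎

## 4 A Bound for All Strategies

We drop the restriction on $\chi$; we always have $1\le\chi\le h$. In order to include constant interarrival times, we lower the free process by a little noise.

Let $\Upsilon$ be independent of everything else and uniform on $[0,\sqrt{12(\chi^2-\nu^2s^2)}]$. Thus $0\le\Upsilon<4$, and $\Upsilon=0$ if $\nu s\ge1$. Put

$$h'=h-\mathbb E[\Upsilon]\in[h-2,h],\qquad\zeta'=\zeta-\Upsilon+\mathbb E[\Upsilon].$$

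Convolution preserves log-concavity, so $\zeta'/\chi$ has a log-concave density with mean 0 and variance 1. For a small absolute constant $z_0>0$ let

$$I(z)=\frac{z^2}2+\frac{|z|^3}{z_0-|z|}\quad\text{for }|z|<z_0,\qquad I(z)=\infty\quad\text{otherwise}.$$

**Lemma 4.1.** *Let $\psi_0(x)=-x$ for $x>0$ and $\psi_0(x)=-\infty$ otherwise. There are numbers $\alpha_k\le\log(\chi\sqrt k)+\Psi_k+C\Lambda_k$ such that the functions $\psi_k(x)=-\alpha_k-kI(x/(k\chi))$, $k\ge1$, satisfy*

$$e^{\psi_{k+1}(x)}\le\mathbb E_Q\big[e^{(1-u)\xi+\psi_k(x+\zeta'-u\xi)}\big]$$

*for all $k\ge0$, $x\in\mathbb R$ and $u\in[0,\bar u]$.*

We prove this in the appendix. Let $N_1=\lceil20m^2/(z_0\Sigma^2)\rceil$. Then

$$N_1\le Cm,\qquad\chi\sqrt{N_1}\le Cm,\qquad z_0N_1\chi\ge8m,\qquad m^2\le AN_1\chi^2.\tag{4.1}$$

**Corollary 4.2.** *Let $1\le k\le N_1$ and $|x|\le z_0k\chi/2$. Under any strategy, on $\{Y_{T_j}\ge D-kh'+x\}$,*

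$$\mathbb E\big[e^{-r(T_{j+k}-T_j)}\mathbf 1_{\{Y_{T_{j+k}}>D\}}\,\big|\,\mathcal F_{T_j}\big]\ge\frac1{\chi\sqrt k}\exp\Big\{x-kh'-\frac{2x^2}{k\chi^2}-\Psi_k-C\Lambda_k\Big\}.$$

*Proof.* At the inspection times, $Y$ dominates the walk that starts at $D-kh'+x$ and has steps $h+\delta-\Upsilon=h'+\zeta'-u\xi$. Let $g_i(y)=\exp\{y-D+\psi_i(y-D+ih')\}$, so that $g_0=\mathbf 1_{(D,\infty)}$. By (2.1) and Lemma 4.1, for every $u$,

$$\mathbb E[e^{-r\tau}g_i(y+h'+\zeta'-u\xi)]\ge e^{-\|\Upsilon\|_\infty}g_{i+1}(y).$$

We iterate this $k$ times and use $I(z)\le2z^2$ for $|z|\le z_0/2$. If $\Upsilon\ne0$, then $a=m$, so $k\|\Upsilon\|_\infty\le C\Lambda_k$. ∎

**Lemma 4.3.** *For $u\in[0,\bar u]$ and $0\le y\le h$ we have $\mathbb E[e^{-r\tau};Y^0\ge y]\ge cA^{-1/2}e^{-y}$.*

*Proof.* We may assume $y\ge4\bar u^2$. Put $x=c_0\nu s/2$. By (2.2), with probability at least $c$ we have $\tau\le2m$ and $\nu\tau\ge h+x$. It therefore suffices to bound $\mathbb P[\nu H_y\le y+x]$ from below. For $u=0$ this probability is 1.

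For $u>0$, the $Q$-density of $H_y$ is $\frac y{u\sqrt{2\pi t^3}}\exp\{-\frac{(\nu t-y)^2}{2u^2t}\}$. So $\xi'=S_{H_y}=(\nu H_y-y)/u$ has $Q$-density at least $c/\sqrt y$ on $[-\sqrt y,\sqrt y]$. At time $H_y$ we have $d\mathbb P/dQ\ge e^{-y+(1-u)\xi'}$.

We restrict to $\xi'\in[-\sqrt y,0]$ if $u\ge1$, and to $\xi'\in[-1,x\wedge\sqrt y]$ if $u<1$. In both cases $(1-u)\xi'\ge-1$ and $\nu H_y\le y+x$. The $Q$-probability of the event is at least $c\min\{1,(1+x)/\sqrt m\}\ge cA^{-1/2}$. ∎

*Proof of Theorem 1.1. Upper bound for $G$.* Let $k=\lfloor D/h'\rfloor$.

Suppose first that $k>N_1$. We apply Lemma 2.3 with $L=D-N_1h'\ge h'$, and take for $H'$ the $(N_1+1)$-th inspection after $H$. Then $t_1=(N_1+1)m\le e^L$.

Let $\tau_0$ be the time from $H$ to the next inspection, and $\xi_0$ the corresponding increment of $S$. Under $Q$, the event

$$\{\tau_0\le2m,\ |\xi_0|\le\sqrt{\tau_0},\ (1-u)\xi_0\ge0\}$$

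has conditional probability at least $\frac16$. On it, $x=\nu\tau_0-u\xi_0$ satisfies $|x|\le4m$. We use (2.1) for this residual period, and then Corollary 4.2 and (4.1). This shows that we may take $P=m^{-1}\exp\{L-D-\Psi_{N_1}-CA\}$. Since $1-\ell\ge crm$, we obtain $G\le\Psi_{N_1}+CA$.

In the present case $n\ge N_1/2$. So $N_1\le CN$ and $\Psi_{N_1}\le\Psi_N+Ca$. Also $N\ge cN_1\ge cma/A$, which implies $A\le C\Lambda_N$. Hence $G\le\Psi_N+C\Lambda_N$.

Suppose next that $1\le k\le N_1$. Then $y^*=D-kh'\in[0,h]$. By (4.1), the interval

$$\mathcal J=\{y\in[0,h]:|y-y^*|\le z_0\chi\sqrt k/2\}$$

has length at least $c\chi\sqrt k$. We apply Corollary 4.2 at the largest point of $\mathcal J$ not exceeding $Y_{T_j}$, if there is one. The conditional expectation there is thus at least

$$\frac{e^{-D-\Psi_k-C\Lambda_k}}{\chi\sqrt k}\int_{\mathcal J}e^y\mathbf 1_{\{Y_{T_j}\ge y\}}dy.$$

For $j\ge1$ we apply Lemma 4.3 to the period ending at $T_j$. It follows that inspection $j+k$ contributes at least $\ell^{j-1}e^{-D-\Psi_k-C\Lambda_k}$ to the costs. Summation over $j$ gives $G\le\Psi_k+C\Lambda_k$. For $k=0$ this inequality follows directly from Lemma 4.3.

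For $k\le N_1$ we have $k\le Cm$ and $k\le D/h+2N_1/h\le n+C$. If $n\le m$, then $k\le N+C$ and $\Psi_k\le\Psi_N+C\log A$. If $n>m$, then $k\le CN$ and $\Psi_k\le\Psi_N+Ca$, where $a\le2N$. In both cases $G\le\Psi_N+C\Lambda_N$.

*Lower bound for $G$.* If $\chi>m^{2/3}$, then $\Psi_N\le a(1+\log m)\le C$, and $G\ge0$ suffices. So let $\chi\le m^{2/3}$.

If $N\le3$, then $\Psi_N\le\frac32\log A$. If $4\le N\le a$, we use Lemma 3.2 with $k=N-3$, noting that $\Psi_N-\Psi_{N-3}\le\frac32\log A$. If $N>a$, then $a<m$ and so $\nu s>1$; here we use Lemma 3.3 and (1.2). This proves (1.1).

*The order of $G$.* Let $n\ge4$. We have $\Psi_N\ge\frac12\log A$ and $\Psi_N\ge\frac N2\log(1+a/N)\ge c\min\{N,a\}$. So $\Lambda_N\le C(1+\Psi_N)$.

By (1.1), it remains to show that $\Lambda_N\le C(1+G)$. This is clear if $a$ is at most a large constant $a_0$. Otherwise, Lemma 3.2 with $k=1$ gives $G\ge\frac12\log A-C$. With $k=\min\{n-3,\lfloor a/a_0\rfloor\}$ it gives

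$$G\ge k\big(\tfrac12\log a_0-C\big)\ge c\min\{N,a\}.$$

This completes the proof. ∎

## 5 Expensive Reinsurance

*Proof of Theorem 1.2.* Here $\gamma=\gamma(1)$. We put $u=\gamma\sigma B$, $\bar u=\gamma\sigma$ and, in this section only, $\nu=\gamma\kappa$. The free process is again $\nu t-\int u\,dS$. Now $r=\nu-\bar u+\bar u^2/2$ and $c\le\bar u\le1-c$. The proof of Lemma 2.2 with $u\equiv\bar u$ gives $G\ge0$.

For the other bound we may assume that $D$ is large, since $\Pi$ decreases in $d$. We fix a strategy and condition on all inspection times.

Let $\beta=\bar u-\nu\in[c,\frac12]$ and $g(y)=e^y-\beta y$. Then

$$\tfrac12u^2g''+(\nu-u)g'\ge\tfrac12(\bar u-u)^2-\beta(\bar u-u)+\beta^2\ge\beta^2/2.$$

So the mean time to reach $[L,\infty)$ is at most $2e^L/\beta^2$. With $e^L=\beta^2w/4$, this set is therefore visited with probability at least $\frac12$ in any given time interval of length $w$.

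Write the free process as $\Gamma_t+\int_0^t\varepsilon\,dS$, where $\Gamma_t=\nu t-\bar uS_t$ and $\varepsilon=\bar u-u\in[0,1]$. Put $\mu=(1-\bar u)/2$ and condition on a value $S_t\ge\mu t$. The Brownian bridge satisfies $dS_v=\mu_v\,dv+d\tilde W_v$, where $\tilde W$ is a Brownian motion and $\mu_v$ is normal with mean at least $\mu$ and variance at most $1/(t-v)$. Hence

$$\int_0^t\varepsilon\,dS\ge\Big(\int_0^t\varepsilon\,d\tilde W+\frac\mu2\int_0^t\varepsilon^2dv\Big)-\int_0^t\Big(\frac\mu2-\mu_v\Big)^+dv.$$

The first bracket falls below $-x$ with probability at most $e^{-\mu x}$. The last integral has mean at most $\int_0^\infty\mathbb E[(Z/\sqrt v-\mu/2)^+]\,dv\le C$. So there is a constant $K$ such that $\int_0^t\varepsilon\,dS\ge-K$ with conditional probability at least $\frac12$.

The density of $\Gamma_t$ at $y$ is $e^{rt-y}$ times a normal density with mean $\lambda t$ and variance $\bar u^2t$, where $\lambda=r+\bar u^2/2$. If $t$ is large and $|\Gamma_t-\lambda t|\le C\sqrt t$, then $S_t\ge\mu t$. Restricting to $\Gamma_t\in(y+K,y+K+1]$, we get

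$$\mathbb P\Big[\nu t-\int_0^tu\,dS>y\Big]\ge\frac{c\,e^{rt-y}}{\sqrt t}\qquad\text{for large }t\text{ and }|y-\lambda t|\le C\sqrt t.\tag{5.1}$$

Let $w=\min\{\sqrt D,1/r\}$ and $w'=2\max\{\sqrt D,1/r\}$. Fix $t\in(D/\lambda,D/\lambda+w']$ and put $t'=\min\{t-D/\lambda,2/r\}$. With probability at least $\frac12$, there is a first time $H\in[t',t'+w]$ with $Y_H\ge L$. Then $rH\le3$ and $|t-H-D/\lambda|\le2\sqrt D$. Applying (5.1) from time $H$ with $y=D-L$ gives

$$e^{-rt}\,\mathbb P[Y_t>D]\ge\frac{cw\,e^{-D}}{\sqrt D}\ge\frac{c\,e^{-D}}{rw'}.$$

Since $w'\ge2m$, the interval $(D/\lambda,D/\lambda+w']$ contains on average at least $w'/(2m)$ inspections. Thus $\Pi\ge c(1-\ell)e^{-D}/(rm)\ge ce^{-D}$. ∎

## 6 Different Scenarios for the Renewal Process

In this section we assume $\eta<\theta<2\eta$ and (A).

### 6.1 Deterministic Observations

**Corollary 6.1.** *Let $T_1=T\ge1$ be constant and $d\ge4\kappa T$. Then*

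$$1+G\asymp1+\frac d{\kappa T}\log\Big(1+\frac{\kappa T^2}d\Big).$$

*If also $n\le T$, then $G=\frac n2\log(T/n)+O(n+\log T)$.*

*Proof.* Here $a=T\ge N$, so $\Psi_N\asymp N\log(1+T/N)$. Moreover, $x\log(1+T/x)\asymp T$ for $x\ge T$. Now apply Theorem 1.1 and (1.2). ∎

For $T\asymp\sqrt{d/\kappa}$ and large $d/\kappa$ we obtain $G\asymp\sqrt{d/\kappa}$. No law satisfying (A) and $4\kappa m\le d$ allows a larger order, because $\Psi_N\le\sqrt{aN}\le\sqrt{d/\kappa}$. The insurer can then act only rarely. Nevertheless, its reported fraction is smaller than the best true fraction under continuous control by a factor $\exp\{-\Theta(\sqrt{d/\kappa})\}$.

### 6.2 Randomised Observations

**Corollary 6.2.** *Let $m\ge4$ and $d\ge\kappa m^2$. Then*

$$G=\frac m{\chi^2}\log\chi+O\Big(1+\frac m{\chi^2}\Big),\qquad1+G\asymp1+\frac m{\chi^2}\log(1+\chi).$$

*Along any sequence of laws and discount rates satisfying (A) with $m\to\infty$, the quantity $\sup_dG$ stays bounded if and only if*

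$$\liminf\frac{s^2}{m\log m}>0.$$

*Proof.* We have $N=\lfloor m\rfloor$, $m/A=\chi^2a/A$ and $a\log(A/a)\le1$. By (1.2), $\Psi_N=a\log\chi+O(A)$. Also $\Psi_N\ge ca$. So both formulae follow from Theorem 1.1.

The bound $\Psi_N+C\Lambda_N$ increases in $d$. Hence $\sup_dG$ is bounded exactly when $m\chi^{-2}\log(1+\chi)$ is bounded. This is equivalent to $\liminf\chi^2/(m\log m)>0$. ∎

In particular, $G$ is bounded for Poissonian inspections, and for Erlang inspections with a fixed number of phases. Much less randomness suffices: a coefficient of variation of order $\sqrt{(\log m)/m}$ is enough, and this tends to zero as the portfolio grows.

Just below this threshold the distortion is polynomial. Let $T_1$ be Erlang with $j$ phases of fixed rate $\rho$, and let $d\ge\kappa m^2$. As $j\to\infty$ with $r\le1/m$, we have $a=4\rho+O(1/j)$. Corollary 6.2 then gives

$$\Pi\asymp j^{-2\rho}e^{-\gamma d},$$

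where the constants now also depend on $\rho$.

## Appendix

*Proof of Lemma 4.1.* We require $z_0\le c_0/4$. If $|\zeta'|\le c_0\chi$, then $\tau\in[m/2,3m/2]$. By (2.2), the joint $Q$-density of $(\zeta',\xi)$ is therefore

$$\text{at least }\frac c{\chi\sqrt m}\quad\text{on }\{|\zeta'|\le c_0\chi,\ |\xi|\le\sqrt m\}.\tag{A.1}$$

*The case $k=0$.* Let $|x|<z_0\chi$. We restrict the expectation to

$$(1-u)\xi\ge0,\qquad|\xi|\le\min\{\sqrt m,z_0\chi/\bar u\},\qquad0<x+\zeta'-u\xi\le z_0.$$

By (A.1) this event has probability at least $c/\Sigma$, and on it the integrand is at least $e^{-z_0}$. So we can take $\alpha_1=\log\Sigma+C$.

*Reformulation for $k\ge1$.* Write $x=(k+1)\chi z$, where we may assume $|z|<z_0$. Put $\omega_1=\zeta'/\chi+z$, $\omega=\omega_1-u\xi/\chi$ and

$$\mathcal L=\log\mathbb E_Q\exp\big\{(1-u)\xi-k[I(z+\omega/k)-I(z)]\big\}.$$

The asserted inequality is $\mathcal L+I(z)\ge-(\alpha_{k+1}-\alpha_k)$.

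*A rough bound.* Let $\varrho=(z_0-|z|)^2$. We restrict to $|\omega_1|\le\varrho$ and $|\xi|\le\min\{\sqrt m,\varrho\chi\sqrt k/\bar u\}$. By (A.1) this event has probability at least $c\varrho^2(1+a/k)^{-1/2}$.

On it, $|\omega|\le2\varrho\sqrt k$ and $|\omega|/k\le(z_0-|z|)/2$. We have $|I'(z)|\le C/\varrho$, and $I''\le C/\varrho^2$ between $z$ and $z+\omega/k$. So the exponent is at least $\varepsilon\xi-C$, where

$$\varepsilon=1-u+uI'(z)/\chi.$$

By symmetry in $\xi$,

$$\mathcal L\ge2\log\varrho-\tfrac12\log(1+a/k)-C.$$

The function $I(z)+2\log\varrho$ is bounded below and tends to infinity as $|z|\to z_0$. Hence the choice

$$\alpha_{k+1}-\alpha_k=\tfrac12\log(1+a/k)+C\tag{A.2}$$

is always possible. Moreover, there is a constant $z_1<z_0$ such that $\mathcal L+I(z)\ge0$ whenever $k\ge A$ and $|z|\ge z_1$.

*A sharp bound.* Let $|z|\le z_1$ and $\mu:=A/k\le1/K$, where $K$ is a large constant. Let $Q_z$ be the exponential tilt of $Q$ under which $\omega_1$ has mean zero, say $dQ_z=e^{\lambda\omega_1+\mathcal I}dQ$.

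By (2.2), the cumulant generating function of $\zeta'/\chi$ has a third derivative bounded by an absolute constant near zero. Hence $|\lambda|\le2|z|$ and $\mathcal I\le z^2/2+C|z|^3$ for small $|z|$, with an absolute constant $C$. We fix $z_0$ so small that these bounds hold for $|z|<z_0$ and $\mathcal I\le I(z)-|z|^3$.

Put $\Omega=|\omega_1|+\bar u|\xi|/\chi$. By (2.2) and $s\le m$,

$$\mathbb E_z[\omega_1^2]\le1+C|z|,\quad\mathbb E_z[\xi^2]\le m(1+C|z|),\quad\mathbb E_z|\xi|\ge c\sqrt m,\quad\mathbb E_z[\Omega^4]\le CA^2.$$

The event $\mathcal G=\{\Omega\le(z_0-z_1)k/2\}$ thus satisfies $Q_z[\mathcal G^c]\le C\mu^4$. Since $I''$ is locally Lipschitz, Taylor's formula on $\mathcal G$ gives $e^{\mathcal L}\ge\mathbb E_z[e^{X_1+X_2};\mathcal G]$, where

$$X_1=-\mathcal I-(\lambda+I'(z))\omega_1-\frac{I''(z)}{2k}\Big(\omega_1^2+\frac{u^2\xi^2}{\chi^2}\Big)-\frac{C\Omega^3}{k^2},\qquad X_2=\varepsilon\xi+\frac{I''(z)u\omega_1\xi}{k\chi}.$$

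Changing the sign of $\xi$ preserves $Q_z$, $\mathcal G$ and $X_1$, and changes the sign of $X_2$. We may therefore replace $e^{X_2}$ by $\cosh X_2$, which is at least $e^{\mu|X_2|-\mu^2}$.

On $[-z_1,z_1]$ we have $|I'(z)|\le C|z|$ and $I''(z)\le1+C|z|$. In particular, $|1-u|\le|\varepsilon|+C|z|$. The moment bounds give

$$\mathbb E_z[X_1\mid\mathcal G]\ge-\mathcal I-\frac\mu2-C\mu(|z|+|\varepsilon|)-C\mu^{3/2},\qquad\mathbb E_z[\,|X_2|\mid\mathcal G]\ge c\sqrt m\,|\varepsilon|-C\mu.$$

For $m\ge m_0$, the gain $c\mu\sqrt m|\varepsilon|$ exceeds the loss $C\mu|\varepsilon|$. Jensen's inequality, conditionally on $\mathcal G$, now yields

$$\mathcal L+I(z)\ge|z|^3-C\mu|z|-\frac\mu2-C\mu^{3/2}\ge-\frac\mu2-C\mu^{3/2}.$$

Since $\mu=1/k+a/k$, for $k\ge KA$ we can choose

$$\alpha_{k+1}-\alpha_k=\tfrac12\log(1+1/k)+\tfrac12\log(1+a/k)+C(A/k)^{3/2}.$$

For $k<KA$ we use (A.2). Summation gives

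$$\alpha_k\le\log\Sigma+\tfrac12\log k+\Psi_k+C\min\{k,A\}.$$

As $\Sigma=\chi\sqrt A$, this is the asserted bound. ∎
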